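# Hardness of the Lasserre Hierarchy for Polynomial Matroid Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polyhedral hierarchies for matroid optimization problems with polynomial objectives multiply the rank inequalities by polynomials from a prescribed list, and their separation problems reduce to submodular function minimization. We ask whether tractability survives if all squares of polynomials of degree at most $t$ are allowed as multipliers, as in level $t$ of the Lasserre hierarchy. For every fixed $t\ge1$ we show that it is NP-hard to decide whether this bound is zero or at least an inverse polynomial, already for the quadratic minimum spanning tree problem with 0-1 costs. For matroids on $n$ elements given by an independence oracle, no stronger relaxation is tractable either. Computing any valid bound for quadratic objectives that is always as good as level one requires $n^{\Omega(\log n/(\log\log n)^3)}$ queries. If the ranks are relaxed by a fixed factor $1+\varepsilon$, however, each fixed level can be matched in quasi-polynomial time, up to a small additive error.

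**Keywords:** Polynomial 0-1 Programming, Matroids, Lasserre Hierarchy, Quadratic Spanning Tree Problem, Oracle Complexity

**MSC2020:** 90C27, 90C22, 90C60

## 1 Introduction

Minimizing a polynomial over the independent sets or the bases of a matroid is NP-hard, and the quadratic minimum spanning tree problem is a prominent example. Lower bounds are commonly obtained by linearizing the monomials and strengthening the rank inequalities of Edmonds [Edm70]. There are exponentially many rank inequalities, so each strengthening needs its own separation algorithm.

Such algorithms are known in several cases. Complete descriptions were found for spanning trees with one quadratic monomial [BK14, FF13] and for matroids with nested monomials [FFM18]. Fischer, Fischer and McCormick [FFM22] described the polytope that arises from all monomials on a given set of elements. They reduced the separation of their extended rank inequalities to submodular function minimization and obtained a hierarchy whose fixed levels are tractable for every matroid. The hierarchies of Sherali and Adams [SA90] and of Lovász and Schrijver [LS91] also work with a separation oracle for the initial polytope. A semidefinite moment lift for a coverage objective over matroid bases was recently studied in [Rez26].

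The hierarchy of Lasserre [Las01] is stronger than those of [SA90, LS91], see [Lau03]. It turns each rank inequality into a linear matrix inequality. As recalled in [FFM22] with reference to [CT12], it is not clear how to use a separation oracle for this hierarchy. For matroids there is reason for hope, because the most violated constraint for each single multiplier is still found by submodular function minimization. So we ask: *Can the Lasserre relaxation of a matroid polytope be solved in polynomial time? If not, is there at least a tractable relaxation that dominates it?* To our knowledge, these questions have not been studied for matroid polytopes.

We answer both in the negative. First, every fixed level $t\ge1$ is NP-hard to approximate within any factor, even for graphic matroids and quadratic objectives (Theorem 4). No oracle is involved here. The input is a graph with a list of pairs of edges, and the polytope is the ordinary forest or spanning tree polytope. Second, for matroids given by an independence oracle, every algorithm that returns a bound between level one and the true optimum needs superpolynomially many queries (Theorem 10). This result is unconditional, and it applies to any relaxation in any space of variables. We complement these results by a quasi-polynomial algorithm for the case that the rank inequalities are relaxed by a factor $1+\varepsilon$ (Theorem 15).

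Earlier work on the complexity of the Lasserre hierarchy includes results on the bit size of its certificates [OD17, RW17, GPS23] and on deciding finite convergence [Var24]. Our gaps are inverse polynomial, so numerical precision is not the cause of hardness here. The first result is closer in spirit to the hardness of the first Chvátal closure [Eis99]. The idea of encoding a binary quadratic problem in exponentially many matrix inequalities comes from the matrix cube problem [Nem93, BTN02]. Our task is to realize such a family by the rank inequalities of a graph, at every level, and to control all higher moments by a quadratic objective.

In the oracle model, the exact optimum is hard to compute because of matroid parity [JK82, Lov81]. This leaves open what happens on instances that a low level of the hierarchy already decides. One half of our construction adapts the hidden optimum of Nemhauser and Wolsey [NW78]. The other half hides a short sum-of-squares certificate in the same matroid.

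Section 1.1 fixes notation, and Section 2 defines the relaxations. Section 3 treats spanning trees. Section 4 contains the oracle lower bound and the algorithm for relaxed rank inequalities. We close with open questions in Section 5. Two calculations are carried out in the Appendix.

### 1.1 Preliminaries

Let $M=(E,\mathcal I)$ be a matroid without loops, with $n=|E|\ge2$ and rank function $r$. We write $\chi^S$ for the characteristic vector of $S$, and we set $[d]=\{1,\dots,d\}$ and $a_+=\max\{a,0\}$. For $T,I\subseteq E$ let
$$x(T)=\sum_{e\in T}x_e,\qquad x_I=\prod_{e\in I}x_e,\qquad g_T(x)=r(T)-x(T).$$

**Theorem 1** (Edmonds [Edm70]).

1. *The convex hull $P_M$ of the vectors $\chi^S$, $S\in\mathcal I$, equals $\{x\ge0\colon g_T(x)\ge0,\ T\subseteq E\}$.*
2. *Let $\phi\colon2^\Gamma\to\mathbb N_0$ be monotone and submodular with $\phi(\emptyset)=0$, and let $\beta\in\mathbb N$. The sets $I\subseteq\Gamma\times[\beta]$ with $|I\cap(J\times[\beta])|\le\phi(J)$ for all $J\subseteq\Gamma$ are the independent sets of a matroid.*

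We say that the matroid in the second part is *induced* by $\phi$.

A list $\Sigma$ of vectors in $\mathbb Z_q^d$, with repetitions allowed, is *$w$-wise uniform* if any $w$ or fewer coordinates of a random member are independent and uniformly distributed. If $q\le d$ is a power of two, there is such a list of length at most $(2d)^w$. To obtain it, take the smallest field of characteristic two with at least $d$ elements, evaluate all polynomials of degree less than $w$ at $d$ distinct points, and apply a map onto $\mathbb Z_q$ with fibers of equal size, see [ABI86]. For $q=2$ we write the values as $\pm1$.

## 2 Lasserre Relaxations of Matroid Optimization Problems

We regard polynomials as functions on $\{0,1\}^E$, so that $x_e^2=x_e$. Let $\mathbb R[x]_j$ be the space of polynomials of degree at most $j$. Let $\|p\|_1$ be the sum of the absolute values of the coefficients in the multilinear form of $p$. We consider the problem
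$$\operatorname{opt}(M,f)=\min\{f(\chi^S)\colon S\in\mathcal I\}.$$
Assigning values to the linearized monomials is the same as choosing a linear functional $L$ on polynomials.

**Definition 2.** Let $t\ge1$. The set $\mathcal L_t(M)$ consists of all linear maps $L\colon\mathbb R[x]_{2t+2}\to\mathbb R$ with $L(1)=1$ and
$$L(p^2)\ge0,\qquad p\in\mathbb R[x]_{t+1},\tag{1}$$
$$L(p^2g_T)\ge0,\qquad p\in\mathbb R[x]_t,\ T\subseteq E.\tag{2}$$
For optimization over bases we use the subset $\mathcal L_t^=(M)$ on which, in addition, $L(p\,g_E)=0$ for all $p\in\mathbb R[x]_{2t+1}$. The minima of $L(f)$ over these two sets are denoted by $\operatorname{las}_t(M,f)$ and $\operatorname{las}^=_t(M,f)$.

The levels are numbered as in [Lau03]. The constraints for $x_e\ge0$ are contained in (1), because $p^2x_e=(px_e)^2$. By (1), $\|p\|_L=L(p^2)^{1/2}$ is a seminorm on $\mathbb R[x]_{t+1}$, and
$$|L(pp')|\le\|p\|_L\|p'\|_L,\qquad p,p'\in\mathbb R[x]_{t+1}.\tag{3}$$
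From $L((1-x_I)^2)\ge0$ we get $\|x_I\|_L\le1$ for $|I|\le t+1$. So $|L(f)|\le\|f\|_1$ for all $f\in\mathbb R[x]_{2t+2}$, and the minima are attained.

**Remark 3.** For fixed $p$ and any $L$ satisfying (1), the function $T\mapsto L(p^2g_T)$ is submodular. So (2) can be separated efficiently for any polynomially long list of multipliers. The inequalities of [FFM22] are built from such a list. For $I\subseteq\bar E\subseteq E$ put $p_I=x_I\prod_{e\in\bar E\setminus I}(1-x_e)$. Then their extended rank inequality for a closed set $T$ is the linearization of $\sum_{I\subseteq\bar E}p_I^2\,g_{T\cup I}\ge0$. The difficulty in (2) is that $p$ and $T$ have to be found together.

## 3 Hardness of the Lasserre Bound for Spanning Trees

In this section $t\ge1$ is fixed. For a set $\mathcal C$ of pairs of elements we define
$$f_{\mathcal C}(x)=\sum_{\{e,e'\}\in\mathcal C}(x_e+x_{e'}-1)^2 .$$

**Theorem 4.** *For every fixed $t\ge1$ there is a constant $\gamma$ with the following property. Given the graphic matroid $M$ of a connected simple graph with $n$ edges and a set $\mathcal C$ of pairs of edges, it is NP-hard to distinguish between*

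a) $\operatorname{las}_t(M,f_{\mathcal C})=\operatorname{las}^=_t(M,f_{\mathcal C})=0$,

b) $\operatorname{las}^=_t(M,f_{\mathcal C})\ge\operatorname{las}_t(M,f_{\mathcal C})\ge n^{-\gamma}$.

*For $\operatorname{las}^=_t$ the same holds with the objective $\sum_{\{e,e'\}\in\mathcal C}x_ex_{e'}$.*

The proof rests on three lemmas. The first determines when a uniformly random sign vector satisfies the Lasserre constraints of one linear inequality. The second constructs an objective whose bound is zero exactly if the uniform distribution satisfies all constraints. The third encodes the maximum cut problem in this condition.

Let $z$ be uniformly distributed on $\{\pm1\}^m$. For $0\le c\le m$ we define
$$\kappa(c)=\max\{\mathbb E[p(z)^2(z_1+\dots+z_c)]\colon\deg p\le t,\ \mathbb E[p(z)^2]=1\}.$$
This quantity is well known from its connection to Krawtchouk polynomials, see [FT05, SL23]. The following properties are proved in the Appendix.

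**Lemma 5.** *The number $\kappa(c)$ does not depend on $m$ and is non-decreasing in $c$. Furthermore:*

1. $\sqrt c\le\kappa(c)\le\min\{c,2\sqrt{tc}\}$.
2. $\kappa(c+1)-\kappa(c)\le\sqrt{2t/c}$ *for* $c\ge2t$.
3. *Let $c\ge t$ and $\tau\in\mathbb N_0$. One can decide in polynomial time whether $\kappa(c)>\tau$, and in that case $\kappa(c)\ge\tau+(2c)^{-t}$.*

**Definition 6.** A *labelling* of a matroid with $2m$ elements is a bijection $e\mapsto l_e$ from $E$ to the literals $\pm z_1,\dots,\pm z_m$. We write $X(z)=\{e\in E\colon l_e(z)=1\}$. The labelling is *feasible* if
$$\mathbb E\big[p(z)^2g_T(\chi^{X(z)})\big]\ge0$$
for all $T\subseteq E$ and all $p$ of degree at most $t$.

Given a labelled matroid $M$, we take a $(2t+1)$-wise uniform list $\Sigma$ in $\{\pm1\}^m$. Let $\hat M$ be the direct sum of one copy of $M$ for each $\sigma\in\Sigma$, and let $\hat E$ be its ground set. The element $(e,\sigma)$ receives the literal $l_e(\sigma z)$, where $\sigma z$ is the coordinatewise product. Let $\mathcal C$ consist of all pairs in $\hat E$ with opposite literals.

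**Lemma 7.**

1. *If the labelling is feasible and $r(E)=m$, then $\operatorname{las}_t(\hat M,f_{\mathcal C})=\operatorname{las}^=_t(\hat M,f_{\mathcal C})=0$.*
2. *Suppose that $\mathbb E[p(z)^2g_T(\chi^{X(z)})]\le-\delta<0$ for some $T$ and some $p$ of degree at most $t$ with $\mathbb E[p^2]=1$. Then*
$$\operatorname{las}_t(\hat M,f_{\mathcal C})\ge\left(\frac{\delta}{8(2t+1)(m+1)^{t+1}}\right)^2.$$

*Proof.* For the first part, let $L$ be the expectation over the random set of all elements of $\hat E$ whose literal has value one. This set has $m|\Sigma|$ elements, which is the rank of $\hat M$, and $f_{\mathcal C}$ vanishes on it. A polynomial of degree at most $t$ in $x$ becomes one of degree at most $t$ in $z$. Each rank inequality of $\hat M$ is a sum of rank inequalities of the copies, and $\sigma z$ is uniform for each $\sigma$. So $L\in\mathcal L^=_t(\hat M)$ and $L(f_{\mathcal C})=0$. Both bounds are non-negative by (1).

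For the second part, let $L\in\mathcal L_t(\hat M)$ and $\eta=L(f_{\mathcal C})$. We use the variables $y_a=2x_a-1$, $a\in\hat E$. For $\{a,b\}\in\mathcal C$ we have $\|y_a+y_b\|_L\le2\sqrt\eta$. For each $j\in[m]$ choose an element $a_j\in\hat E$ with literal $z_j$ and put $\zeta_j=y_{a_j}$. If $a$ has the literal $\pm z_j$, we set $\tilde y_a=\pm\zeta_j$. Either $\{a,a_j\}\in\mathcal C$, or $a$ and $a_j$ are both paired with a third element. Hence
$$\|y_a-\tilde y_a\|_L\le4\sqrt\eta.\tag{4}$$

Let $G(z)=p(z)^2g_T(\chi^{X(z)})$, and let $e_j\in E$ be the element with literal $z_j$. For $\sigma\in\Sigma$ define
$$G_\sigma=p\big(y_{(e_1,\sigma)},\dots,y_{(e_m,\sigma)}\big)^2\Big(r(T)-\frac{|T|}2-\frac12\sum_{e\in T}y_{(e,\sigma)}\Big).$$
Then $L(G_\sigma)\ge0$ by (2). The polynomial $p$ has at most $(m+1)^t$ coefficients, and their squares sum to one. So $G_\sigma$ is a linear combination of products of at most $2t+1$ variables $y_a$, with coefficients of total absolute value at most $(m+1)^t|T|\le2(m+1)^{t+1}$.

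In each product we replace the factors $y_a$ by $\tilde y_a$, one at a time. A single step changes the value under $L$ by $L((y_a-\tilde y_a)uu')$, where $u$ and $u'$ are $\pm1$-valued and have degree at most $t$. By (3), (4) and $u^2=u'^2=1$, the change is at most $4\sqrt\eta$ in absolute value.

After all steps $G_\sigma$ has become $G(\sigma\zeta)$. As $G$ has degree at most $2t+1$, the average of $G(\sigma\zeta)$ over $\Sigma$ is the constant $\mathbb E[G]\le-\delta$. We conclude that $\delta\le8(2t+1)(m+1)^{t+1}\sqrt\eta$. □

We now construct the graph. Let $H_0$ be a graph without isolated nodes and let $1\le k\le|E(H_0)|$. Deciding whether $H_0$ has a cut with at least $k$ edges is NP-complete [GJS76]. Put $\Delta=4|V(H_0)|$. For $R\in\mathbb N$ let
$$h=2^R,\qquad\tau=2(h-1),\qquad c^*=\min\{c\colon\kappa(c)>\tau\}.$$
Lemma 5 gives $(h-1)^2/t<c^*\le\tau^2+1$. So we can choose $R$ such that $h$ is polynomially bounded and
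$$R\ge96t+16,\qquad c^*\ge\max\{72t\Delta^2+1,\ 4k,\ 2h\}.\tag{5}$$
Add $\lceil c^*/4\rceil-k$ isolated edges to $H_0$, and then replace each edge by four parallel edges. The resulting multigraph $H$ has a cut with at least $c^*$ edges if and only if $H_0$ has a cut with at least $k$ edges. Its degrees are multiples of four and at most $\Delta$, and $|E(H)|\ge c^*$.

We describe a graph $K$ together with an orientation, which only serves the analysis. To *attach a tree* from a node $v$ to a set $Y$ with $|Y|\ge2^R$, take a rooted binary tree with leaf set $Y$ and new inner nodes. Each inner node has two children, and each leaf has depth at least $R$. Direct the arcs away from the root, and add an arc from $v$ to the root, called the *stem*. The graph $K$ consists of the following parts.

- There is a set $Z$ of $h$ *hubs*.
- There is a set $P$ of *ports*, one for each incidence of a node and an edge of $H$. So $|P|\ge2c^*\ge4h$. The ports of each node of $H$ are joined by a directed cycle, called its *ring*. From each port we attach one tree to $Z$.
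- There are $h-1$ *top nodes*. From each of them we attach four trees to $P$.

The graph $K$ is simple, connected and of polynomial size. Hubs have out-degree zero, top nodes have out-degree four, and all other nodes have out-degree two. So $K$ has $2m$ edges, where $m=|V(K)|-1$ is the rank of its graphic matroid.

We partition the edges into pairs as follows.

- The two arcs leaving an inner tree node form a pair.
- The four stems of a top node form two pairs.
- The arcs of each ring are paired among themselves.
- The stems of the two ports that belong to the same edge of $H$ form a pair.

The edges of the $j$-th pair receive the literals $z_j$ and $-z_j$.

**Lemma 8.** *If all cuts of $H$ have fewer than $c^*$ edges, then this labelling of the graphic matroid of $K$ is feasible. Otherwise, the assumption of the second part of Lemma 7 holds with $\delta=\frac12(2m)^{-t}$.*

*Proof.* Let $W\subseteq V(K)$ be non-empty, and let $E(W)$ be the set of edges inside $W$. Suppose that $W$ contains $j$ hubs, $a$ ports and $b$ top nodes. Let $s$ be the number of arcs leaving $W$, and let $c$ be the number of pairs with exactly one edge in $E(W)$. Counting out-degrees gives $|E(W)|=2(|W|-j)+2b-s$. Therefore
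$$2\big(|W|-1-|X(z)\cap E(W)|\big)=\tau_W-(\text{a sum of $c$ literals of distinct variables}),\tag{6}$$
where $\tau_W=2(j-1-b)+s$.

We call $W$ *good* if $\tau_W\ge\kappa(c)$. This is equivalent to saying that (6), multiplied by $p(z)^2$, has non-negative expectation for every $p$ of degree at most $t$. On $\{0,1\}^E$ we have
$$g_T(x)\ge\sum_W\big(|W|-1-x(E(W))\big),$$
where $W$ runs over the node sets of the components of $(V(K),T)$. So the labelling is feasible if all sets $W$ are good.

Suppose first that $U\subseteq V(H)$ defines a cut with at least $c^*$ edges. Let $W$ consist of $Z$, the rings of $U$ and the trees attached from their ports. Then $j=h$, $b=s=0$, and $c$ is the size of the cut. So $\kappa(c)>\tau=\tau_W$. Since $g_{E(W)}\le|W|-1-x(E(W))$ and $c\le m$, the second claim follows from (6) and Lemma 5.

Now let all cuts of $H$ have fewer than $c^*$ edges. We show that every $W$ is good. Let $c'$ be the number of pairs in which exactly one arc has its tail in $W$. Both tails of such a pair are ports. Every other pair counted by $c$ contains an arc leaving $W$. Hence
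$$c\le s+c',\qquad c'\le2a.\tag{7}$$
A tree attached from a node of $W$ to a set $Y\not\subseteq W$ contains an arc leaving $W$, possibly its stem. So $a\le s$ if $j<h$, and $4b\le s$ if $a<|P|$. We distinguish three cases.

1. $j=h$ and $a=|P|$. Then $c'=0$, and $b\le h-1$ gives $\kappa(c)\le c\le s\le\tau_W$.

2. $j=h$ and $a<|P|$. Then $\tau_W\ge\tau+s/2$. Let $U$ be the set of nodes of $H$ whose ring lies in $W$. A ring that meets both $W$ and its complement contains an arc leaving $W$, so such rings have at most $\Delta s$ ports in total. A pair counted by $c'$ either has a tail in such a ring or corresponds to an edge of the cut defined by $U$. Thus $c'\le c^*-1+2\Delta s$, and $c\le c^*-1+3\Delta s$. By Lemma 5 and (5),
$$\kappa(c)\le\kappa(c^*-1)+3\Delta s\sqrt{2t/(c^*-1)}\le\tau+s/2\le\tau_W.$$

3. $j<h$. Then $a\le s$, and $c\le3s$ by (7). We also have $4b\le s$, because $a=|P|$ would imply $s\ge|P|\ge4h$. Assume that $W$ is not good. Then
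$$2(j-1)+s/2\le\tau_W<2\sqrt{3ts}\le s/4+12t,$$
which gives $j+2s<96t+16\le R$.

   Consider an attached tree whose root lies in $W$. Let $S$ be the set of its inner nodes that can be reached from the root along tree arcs inside $W$. Exactly $|S|+1$ arcs leave $S$, and each of them leaves $W$ or ends in a leaf that belongs to $W$. So $|S|+1\le s+\max\{j,a\}<R$. Consequently, $W$ contains no path of an attached tree from the root to a leaf.

   We claim that $X(z)\cap E(W)$ is a forest for every $z$. An inner tree node has one entering arc, and only one of its leaving arcs is in $X(z)$. So a cycle in $X(z)$ through an inner node contains a whole path from the root to a leaf, which is impossible inside $W$. Every other cycle of $K$ is a ring, and $X(z)$ contains only half of each ring. This proves the claim.

   Hence (6) is non-negative for all $z$. So $\tau_W\ge c\ge\kappa(c)$, a contradiction. □

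*Proof (of Theorem 4).* Apply the construction before Lemma 7 to the labelled graphic matroid of $K$, with $|\Sigma|\le(2m)^{2t+1}$. Gluing the copies of $K$ at one node gives a connected simple graph with graphic matroid $\hat M$. All of this takes polynomial time.

By Lemmas 7 and 8, case a) holds if $H_0$ has no cut with at least $k$ edges. Otherwise $\operatorname{las}_t(\hat M,f_{\mathcal C})\ge2n^{-\gamma}$, where $n=|\hat E|>m$ and $\gamma$ depends only on $t$.

Finally, each element of $\hat E$ lies in exactly $|\Sigma|$ pairs of $\mathcal C$, and $\hat M$ has rank $|\hat E|/2$. Therefore
$$f_{\mathcal C}=|\Sigma|\,g_{\hat E}+2\sum_{\{e,e'\}\in\mathcal C}x_ex_{e'}.$$
The first term vanishes under every $L\in\mathcal L^=_t(\hat M)$, which proves the last statement. □

The objective can also be moved into the constraints. This gives explicit polytopes whose separation problem is tractable and whose Lasserre relaxations are not, unless P = NP.

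**Corollary 9.** *Let $t\ge1$ be fixed. For a spanning tree polytope with additional equations of the form $x_e+x_{e'}=1$, it is NP-hard to decide whether level $t$ of the Lasserre hierarchy is empty.*

*Proof.* Take the equations $u:=x_e+x_{e'}-1=0$ for $\{e,e'\}\in\mathcal C$. In case a) the functional from Lemma 7 is an expectation over points that satisfy them, so it is feasible. Conversely, a feasible $L$ satisfies $L(p^2u)=0$ for all affine $p$. Taking $p=1\pm u$ gives $L(u^2)=0$. So $L(f_{\mathcal C})=0$, which excludes case b). □

## 4 A Lower Bound for All Stronger Relaxations

Theorem 4 does not exclude a tractable relaxation that is stronger than $\mathcal L_t(M)$. For spanning trees, applying the hierarchy to the compact extended formulation of Martin [Mar91] gives a semidefinite program of polynomial size that is at least as strong. We show next that general matroids admit no efficient substitute, even for level one.

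**Theorem 10.** *There is a constant $c>0$ such that for all sufficiently large $n$ there is a quadratic polynomial $f$ in $n$ variables, with rational coefficients of polynomial encoding length, that has the following property. Every randomized algorithm that distinguishes, with probability at least $2/3$, between matroids $M$ with*
$$\operatorname{opt}(M,f)=0\qquad\text{and}\qquad\operatorname{las}_1(M,f)\ge1$$
*makes at least $n^{c\log n/(\log\log n)^3}$ calls to the independence oracle of $M$ in the worst case.*

In particular, this many calls are needed to compute any number between $\operatorname{las}_1(M,f)$ and $\operatorname{opt}(M,f)$.

We start from one matroid and modify it in two ways that an algorithm is unlikely to notice. The first modification creates a basis that yields a solution of value zero. The second creates a new rank inequality. A suitable family of these inequalities excludes all such solutions at level one.

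Let $k\ge16$ be a power of two, and put
$$\lambda=k\log_2k,\quad q=8k,\quad d=\lambda q,\quad N=kd/2,\quad\rho=N^k,\quad\beta=\rho/d,\quad\theta=22\lambda.$$
These numbers are integers. From $N\le k^4$ we get $\beta\le\rho\le16^\lambda$.

The members of $\Gamma=[d]\times\mathbb Z_q$ are called *cells*. A *transversal* is a set with exactly one cell in each of the $d$ rows. We identify transversals with vectors in $\mathbb Z_q^d$, so that they can be added.

For transversals $A,V$ and for $J\subseteq\Gamma$ let $w=|J\cap V|-d/2$ and $y=N-d/2-|J\setminus V|$, so that $y-w=N-|J|$. We define
$$D_0(J)=(N-|J|)_+^k,$$
$$D^+_V(J)=\begin{cases}D_0(J),&w\le0,\\ y_+^{k-1}(y-kw)_+,&w\ge0,\end{cases}\qquad D^-_A(J)=\begin{cases}D_0(J),&J\cap A\ne\emptyset,\\ \max\{D_0(J),1\},&J\cap A=\emptyset.\end{cases}$$
The next lemma is proved in the Appendix.

**Lemma 11.** *The functions $\rho-D_0$, $\rho-D^+_V$ and $\rho-D^-_A$ are integral, monotone and submodular, and they vanish at $\emptyset$. Furthermore, $0\le D^+_V\le D_0\le D^-_A$ and $D^+_V(V)=0$.*

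Let $M_0$, $M^+_V$ and $M^-_A$ be the matroids on $B=\Gamma\times[\beta]$ induced by these three functions.

On subsets $J\subseteq V$ the function $\rho-D^+_V(J)$ is a concave function of $|J|$, with values $0$ at $0$ and $\beta d$ at $d$. So it is at least $\beta|J|$ there. By monotonicity, $V\times[\beta]$ is independent in $M^+_V$. In $M^-_A$, the set $(\Gamma\setminus A)\times[\beta]$ has rank at most $\rho-1$.

**Lemma 12.** *Let $I\subseteq B$ be fixed, and let $V$ and $A$ be uniformly random transversals. The probability that $M_0$ and $M^+_V$ disagree on the independence of $I$ is at most $e^{-k\lambda/2}$. The same holds for $M_0$ and $M^-_A$.*

*Proof.* As $D^+_V\le D_0$, the first disagreement requires that $I$ is dependent in $M_0$. Fix a set $J$ whose constraint in $M_0$ is violated by $I$. This constraint is the same in $M^+_V$ unless $|J|<N$ and $|J\cap V|>d/2$. For $|J|<N$, a union bound over the subsets of $J$ of size $d/2$ gives
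$$\Pr\big[|J\cap V|\ge d/2\big]\le\frac{(N/q)^{d/2}}{(d/2)!}\le\Big(\frac{2eN}{qd}\Big)^{d/2}=\Big(\frac e8\Big)^{d/2}\le e^{-k\lambda/2}.$$

The second disagreement requires that $I$ is independent in $M_0$ and violates the constraint of some $J$ in $M^-_A$. Then $J\cap A=\emptyset$, and the right-hand side has dropped from $\rho$ to $\rho-1$. So $|I|=\rho$ and $I\subseteq J\times[\beta]$. Let $J_0\subseteq J$ be the set of cells that $I$ meets. Independence in $M_0$ implies $D_0(J_0)=0$, that is, $|J_0|\ge N$. The set $J_0$ depends only on $I$. Treating the rows independently, we get
$$\Pr[A\cap J_0=\emptyset]\le e^{-|J_0|/q}\le e^{-N/q}=e^{-k\lambda/2}.\qquad\square$$

The multipliers of our certificate are truncated inclusion-exclusion sums, a classical tool in sieve methods, see also [LN90]. Let
$$p(X)=\sum_{i=0}^\theta(-1)^i\binom Xi=(-1)^\theta\binom{X-1}\theta.$$

**Lemma 13.** *Let $X$ be binomially distributed with $d$ trials and success probability $1/q$. Then*
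$$\mu:=\mathbb E\big[p(X)^2(\beta X-1)\big]\le-\tfrac12\,4^{-\lambda}.$$

*Proof.* We have $p(0)=1$, $p(1)=\dots=p(\theta)=0$ and $|p(j)|\le2^{j-1}$ for $j>\theta$. Hence $\mathbb E[p(X)^2]\ge(1-1/q)^d\ge4^{-\lambda}$. Using $\Pr[X=j]\le\lambda^j/j!$ and $4e\lambda/\theta<1/2$, we obtain
$$\mathbb E[p(X)^2X]\le\lambda\sum_{i\ge\theta}\frac{(4\lambda)^i}{i!}\le\lambda\sum_{i\ge\theta}2^{-i}=2\lambda\,2^{-22\lambda}.$$
As $\beta\le16^\lambda$, it follows that $\mu\le2\lambda\,2^{-18\lambda}-4^{-\lambda}\le-\frac12\,4^{-\lambda}$. □

We now assemble the instances. Let $\Sigma$ be a $(2\theta+1)$-wise uniform list in $\mathbb Z_q^d$ with $|\Sigma|\le(2d)^{2\theta+1}$. Let $F$ consist of one copy $B_\sigma$ of $B$ for each $\sigma\in\Sigma$ and one element $e_S$ for each $S\subseteq\Gamma$ with $|S|\le\theta$. The ground set $E$ is the disjoint union of $F$, $F^2$ and $F^3$, and we put $n_k=|E|$. Then
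$$4^\lambda\le n_k\le2^{O(k\log^2k)}.\tag{8}$$

We consider three kinds of matroids on $E$. Each is the direct sum of one matroid on every $B_\sigma$ and the free matroid on the remaining elements.

- $\hat M_0$ uses $M_0$ on every $B_\sigma$.
- $\hat M^+_V$ uses $M^+_V$ on every $B_\sigma$.
- $\hat M^-_A$ uses $M^-_{A+\sigma}$ on $B_\sigma$.

For each transversal $V$ we define a point $\Phi(V)\in\{0,1\}^E$. On each $B_\sigma$ it is the characteristic vector of $V\times[\beta]$. Its entry at $e_S$ is one exactly if $S\subseteq V$. Its entry at a tuple in $F^2\cup F^3$ is the product of the entries at the components.

The products are enforced by the penalty of Rosenberg [Ros75],
$$\psi(u,v,w)=w(1-u)+w(1-v)+(w-u)(w-v).$$
On binary arguments the three summands $\psi_1,\psi_2,\psi_3$ are 0-1 valued. They vanish if $w=uv$, and they satisfy $w-uv=\psi_1+\psi_2-\psi_3$. Let $\mathcal A$ be the affine hull of all points $\Phi(V)$, and let
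$$f_0(x)=\operatorname{dist}(x,\mathcal A)^2+\sum_{a,b\in F}\psi(x_a,x_b,x_{(a,b)})+\sum_{a,b,c\in F}\psi(x_{(a,b)},x_c,x_{(a,b,c)}).$$
This polynomial is quadratic and does not depend on $A$ or $V$. Since $\mathcal A$ is spanned by 0-1 vectors, its coefficients are rational and have encoding length polynomial in $n_k$.

**Lemma 14.** *For all transversals $V$ and $A$ we have $\operatorname{opt}(\hat M^+_V,f_0)=0$ and $\operatorname{las}_1(\hat M^-_A,f_0)\ge(28n_k^2)^{-2}$.*

*Proof.* The function $f_0$ is non-negative on $\{0,1\}^E$ and vanishes at $\Phi(V)$, which is independent in $\hat M^+_V$. This is the first claim.

Let $L\in\mathcal L_1(\hat M^-_A)$ and $\eta=L(f_0)$. For $\sigma\in\Sigma$ let $T_\sigma$ be the set of elements of $B_\sigma$ whose cell is not in $A+\sigma$. Its rank is at most $\rho-1$. We define
$$p_\sigma=\sum_{S\subseteq A+\sigma,\ |S|\le\theta}(-1)^{|S|}x_{e_S},\qquad G=\frac1{|\Sigma|}\sum_{\sigma\in\Sigma}p_\sigma^2\,\big(\rho-1-x(T_\sigma)\big).$$
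Each $p_\sigma$ is linear, so $L(G)\ge0$ by (1) and (2).

Fix any transversal $V$ and put $X_\sigma=|V\cap(A+\sigma)|$. At $\Phi(V)$ we have $p_\sigma=p(X_\sigma)$ and $\rho-1-x(T_\sigma)=\beta X_\sigma-1$. For a random $\sigma\in\Sigma$, the number $X_\sigma$ is a sum of $d$ indicator variables with mean $1/q$, any $2\theta+1$ of which are independent. So its first $2\theta+1$ moments are those of $X$ in Lemma 13. It follows that
$$G(\Phi(V))=\mu\qquad\text{for every transversal }V.\tag{9}$$

It remains to show that $L$ nearly respects (9). Expand $G$ into terms $x_ax_b$ and $x_ax_bx_c$ with $a,b,c\in F$. As $\rho\le|F|$, the coefficients have total absolute value at most $2|F|^3\le2n_k$. Let $G'$ be the linear function obtained by replacing these terms by $x_{(a,b)}$ and $x_{(a,b,c)}$.

Each summand $\psi_i$ in $f_0$ is its own square and has degree two, and $\operatorname{dist}(x,\mathcal A)^2$ is a sum of squares of affine functions. So all these terms have values in $[0,\eta]$ under $L$. This gives $\|w-uv\|_L\le3\sqrt\eta$ for every penalty $\psi(u,v,w)$ in $f_0$. By (3) and $\|x_c\|_L\le1$,
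$$|L(x_{(a,b)}-x_ax_b)|\le3\sqrt\eta,\qquad|L(x_{(a,b,c)}-x_ax_bx_c)|\le6\sqrt\eta.$$
Hence $|L(G)-L(G')|\le12n_k\sqrt\eta$.

Write $\operatorname{dist}(x,\mathcal A)^2=\sum_ih_i^2$, where the affine functions $h_i$ define $\mathcal A$ and have orthonormal gradients. By (9), $G'-\mu$ vanishes on $\mathcal A$. So $G'-\mu=\sum_i\alpha_ih_i$ with $\|\alpha\|_2=\|\nabla G'\|_2\le2n_k$. Since $\sum_iL(h_i)^2\le\sum_iL(h_i^2)\le\eta$, we get $|L(G')-\mu|\le2n_k\sqrt\eta$.

Together, $0\le L(G)\le\mu+14n_k\sqrt\eta$. Lemma 13 and (8) give $\mu\le-1/(2n_k)$, and the second claim follows. □

*Proof (of Theorem 10).* Given $n$, choose the largest power of two $k$ with $n_k\le n$, and let $f=(28n_k^2)^2f_0$. Add $n-n_k$ coloops that do not occur in $f$. By Lemma 14, the optimum is zero for every $\hat M^+_V$, and the level-one bound is at least one for every $\hat M^-_A$.

Consider an algorithm that makes at most $Q$ queries. Fix its random bits and run it on $\hat M_0$, stopping after $Q$ queries if necessary. Let $V$ and $A$ be uniformly random, so that each $A+\sigma$ is uniform as well. Apply Lemma 12 to the intersection of each query with each $B_\sigma$. The run on $\hat M^+_V$ differs from the run on $\hat M_0$ with probability at most $Q|\Sigma|e^{-k\lambda/2}$, and so does the run on $\hat M^-_A$. A successful algorithm therefore has $2Q|\Sigma|e^{-k\lambda/2}\ge1/3$.

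As $\log|\Sigma|=O(k\log^2k)$, this gives $\log Q=\Omega(k^2\log k)$. By (8) and the choice of $k$ we have $k=\Omega(\log n/(\log\log n)^2)$. Hence $\log Q=\Omega(\log^2n/(\log\log n)^3)$. □

### 4.1 Relaxed Rank Inequalities

The violations used in Theorems 4 and 10 are small compared with the ranks. We now show that violations by a constant factor can be handled in quasi-polynomial time. For $\varepsilon>0$ let $\operatorname{las}^\varepsilon_t(M,f)$ be defined like $\operatorname{las}_t(M,f)$, with $(1+\varepsilon)r(T)-x(T)$ in place of $g_T$ in (2).

**Theorem 15.** *Let $t\ge1$ be fixed. Given an independence oracle for $M$, a rational $f\in\mathbb R[x]_{2t+2}$ and rational $\varepsilon,\delta\in(0,1)$, one can compute a number $b$ with*
$$\operatorname{las}^\varepsilon_t(M,f)-\delta\|f\|_1\le b\le\operatorname{opt}(M,f)$$
*in time $n^{O(\varepsilon^{-1}\log(n/(\varepsilon\delta)))}$ times a polynomial in the input size.*

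*Proof.* We use the standard device of controlling a tail by a high moment. Let $k$ be the smallest positive integer for which $\eta=(1+\varepsilon)^{1-2k}$ satisfies $\eta(n+1)^{4t}\le\varepsilon\delta/4$. Let $\mathcal H$ be the set of all linear maps $L\colon\mathbb R[x]_{2k+2t}\to\mathbb R$ with $L(1)=1$ that vanish on the monomials of dependent sets and satisfy
$$L(p^2)\ge0\quad(p\in\mathbb R[x]_{k+t}),\qquad L(x_Ig_T)\ge0\quad(|I|\le2k,\ T\subseteq E).$$
Its separation problem is solvable in time $n^{O(k)}$ by a test for semidefiniteness and submodular function minimization, as in Remark 3.

We use the coordinates $L(x_I)$ for the non-empty independent sets $I$ with $|I|\le2k+2t$. These are bounded by one in absolute value. The evaluations at the independent sets of size at most $2k+2t$ span a full-dimensional simplex in $\mathcal H$. So the ellipsoid method [GLS93] approximates $b^*=\min_{L\in\mathcal H}L(f)$ from below within $\delta\|f\|_1/2$ in the stated time. Evaluation at any independent set belongs to $\mathcal H$, so $b^*\le\operatorname{opt}(M,f)$.

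Let $L\in\mathcal H$ be optimal. Let $L_0$ be the expectation over a uniformly random independent set of size at most $t$, and put $L'=(1-\delta/4)L+(\delta/4)L_0$. Then $L'(f)\le b^*+\delta\|f\|_1/2$. So it suffices to prove that $L'$ satisfies the relaxed constraints.

Let $T\ne\emptyset$, $Y=x(T)/r(T)$ and $p\in\mathbb R[x]_t$. Both $L$ and $L_0$ vanish on the monomials of dependent sets, so we may assume that $p$ contains none. For $j<2k$ the polynomial $Y^j(1-Y)$ is a non-negative combination of products $x_Ig_T$. Hence $L(Y^{2k})\le1$. For $|I|\le t$, the inequality $L((1-x_I)^2Y^{2k})\ge0$ gives $\|x_IY^k\|_L\le1$. By the triangle inequality, $L(p^2Y^{2k})\le\|p\|_1^2$.

The univariate polynomial $1+\varepsilon-y+\eta y^{2k}$ is non-negative on $\mathbb R$, so it is a sum of squares. Therefore
$$L\big(p^2(1+\varepsilon-Y)\big)\ge-\eta\|p\|_1^2.$$
By Möbius inversion, each coefficient of $p$ is at most $(n+1)^tL_0(p^2)^{1/2}$ in absolute value. So $\|p\|_1^2\le(n+1)^{4t}L_0(p^2)$. Since $Y\le1$ on independent sets, we conclude that
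$$L'\big(p^2(1+\varepsilon-Y)\big)\ge\big(\varepsilon\delta/4-\eta(n+1)^{4t}\big)L_0(p^2)\ge0.\qquad\square$$

## 5 Future Work

We have shown that the tractability of strengthened rank inequalities does not extend to the Lasserre hierarchy. Several questions remain.

Theorem 15 concerns a relaxed bound, so it does not show that Theorem 10 is tight. We do not know whether quasi-polynomially many queries suffice to match level one exactly. It is also open whether linear matroids, given by a matrix, admit a polynomial-time bound that dominates level one.

The reduction in Theorem 4 is tuned to the level $t$. For graphic matroids one may ask whether it is even hard to distinguish $\operatorname{las}_1>0$ from $\operatorname{las}_t=0$ for every fixed $t$. Planar graphs and graphs of bounded treewidth are not covered by our construction. Finally, it would be interesting to decide whether Corollary 9 has an analogue for the subtour relaxation of the traveling salesman problem.

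## Appendix

*Proof (of Lemma 5).* Fixing $z_{c+1},\dots,z_m$ and averaging over their values shows that we may assume $m=c$. In the orthonormal basis of monomials, the form $p\mapsto\mathbb E[p^2(z_1+\dots+z_c)]$ is given by the adjacency matrix of the Hamming ball of radius $t$ in the $c$-dimensional cube. So $\kappa(c)$ is the largest eigenvalue of this graph.

The graph for $c$ is a subgraph of the graph for $c+1$. It has maximum degree $c$ and contains a star with $c$ leaves. This gives monotonicity and $\sqrt c\le\kappa(c)\le c$, which proves the first item for $c<t$.

Let $c\ge t$. The ball is connected, so its Perron vector is invariant under permutations of the coordinates. Restricting to such vectors shows that $\kappa(c)$ is the largest eigenvalue of the symmetric tridiagonal matrix $A(c)$ of order $t+1$ with zero diagonal and off-diagonal entries $\sqrt{i(c-i+1)}$, $i\in[t]$. Its row sums are at most $2\sqrt{tc}$, which completes the first item.

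For $c\ge2t$ each entry of $A(c+1)-A(c)$ lies between zero and $\sqrt t/(2\sqrt{c/2})$. Each row has at most two non-zero entries, so the norm of this matrix is at most $\sqrt{2t/c}$. This is the second item.

The characteristic polynomial of $A(c)-\tau I$ involves only the squares of the off-diagonal entries. So it is monic with integer coefficients, and Sturm's method decides in polynomial time whether it has a positive root. Suppose that $\kappa(c)>\tau$. Then all roots have absolute value at most $2c$, and the product of the non-zero roots is a non-zero integer. Hence $\kappa(c)-\tau\ge(2c)^{-t}$. □

*Proof (of Lemma 11).* The functions $D_0$, $D^+_V$ and $D^-_A$ are integral, non-negative and non-increasing, and they have the value $\rho$ at $\emptyset$. Clearly $D_0\le D^-_A$. For $w\ge0$ and $y>kw$, the inequality of arithmetic and geometric means gives $y^{k-1}(y-kw)\le(y-w)^k$. So $D^+_V\le D_0$. For $J=V$ we have $kw=N>y$, and hence $D^+_V(V)=0$.

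It remains to prove supermodularity. For $D_0$ it follows from convexity in $|J|$.

We regard $D^+_V$ as a function of $(w,y)$. Adding a cell either raises $w$ by one or lowers $y$ by one. We have to show that all pure and mixed second differences along these two steps are non-negative.

On each of the half-planes $w\le0$ and $w\ge0$, the function is a product of positive parts of affine functions that do not increase along either step. Each factor is non-negative and non-increasing and has non-negative second differences. By the product rule for differences, these three properties pass to products. The only second difference that is not contained in one half-plane is the pure one in $w$ centered at $w=0$. It equals
$$(y+1)_+^k+y_+^{k-1}(y-k)_+-2y_+^k.$$
This is non-negative for $y\le0$. For $y>0$ it is non-negative because $(y+1)^k\ge y^k+ky^{k-1}$.

Finally, let $D=D^-_A$. It agrees with $D_0$ for $|J|\le N-1$, and for $|J|\ge N$ it is the indicator of $J\cap A=\emptyset$. Let $J\subset J'$ with $|J'|=|J|+1$, and let $i\notin J'$. We have to show that
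$$D(J)-D(J\cup\{i\})\ge D(J')-D(J'\cup\{i\}).$$
For $|J|\le N-3$ this is the inequality for $D_0$. For $|J|=N-2$ the left-hand side is $2^k-1$ and the right-hand side is at most one. For $|J|\ge N-1$ the right-hand side is zero unless $J'\cap A=\emptyset$ and $i\in A$, and in that case both sides equal one. □
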